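# BAYES VOTING BEYOND THE UNION BOUND: OPTIMAL RECOVERY GUARANTEES FOR LARGE GRAPH SPACES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bayes voting combines the predictions of noisy experts into one causal graph. Vo, Li and Gong (2026) bound its error by a sum with one term per rival graph, and the sharper Chernoff bound has the same form. The Chernoff sum is known to have the right exponent when the number of candidates is subexponential in the total information, a condition that graph spaces easily violate. We prove a guarantee that still uses only pairwise divergences but avoids this union bound. It holds for all independent experts, needs no bounded competence, and can halve the number of experts that the Chernoff sum requires. Its divergence is the best possible among all $f$-divergences, and it yields the exact worst-case error exponent when the number of candidates grows exponentially. We also show that the error of each ensemble lies between the errors of two explicit Gaussian problems, with constants independent of the prior and of the numbers of graphs and experts.

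## 1 INTRODUCTION

Causal discovery algorithms often disagree, and voting is a natural way to reconcile them. Vo et al. (2026) model each algorithm as an expert who reports a noisy version of the true graph. Their main theorem concerns $n$ independent experts whose competence matrices have entries at least $e^{-\tau}$. If the true graph $\mathbf G_1$ has the largest prior mass, Bayes voting fails with probability at most

$$\sum_{j\ge2}\exp\big(-n\,\overline{\mathrm{KL}}_{1,j}^{\,2}/2\tau^2\big),\tag{1}$$

where $\overline{\mathrm{KL}}_{1,j}$ is the average divergence between rows $1$ and $j$ of these matrices.

A better bound is classical:

$$\sum_{j\ge2}\exp(-C_{1j}),\tag{2}$$

where $C_{1j}$ is the Chernoff information between the laws of the votes under the two graphs. With $M$ candidates, Gao et al. (2016) show under regularity conditions that $\min C_{jk}$ is the exact minimax exponent, provided that $\log M=o(\min C_{jk})$.

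This proviso excludes the regime that decides how many experts are needed. On $d$ nodes, $\log M$ can be of order $d^2$, and a guarantee first becomes useful when the total information is comparable to $\log M$. There, many rivals tend to overtake the truth together, and (2) counts the same failure many times. Sharpening its individual terms does not remove this loss.

**Contributions.** We introduce a family of pairwise divergences $\Lambda_\alpha$ and prove three results.

1. Theorem 1 bounds the error without a union bound or a boundedness assumption. Its block form, Corollary 2, recovers the sums (1) and (2) as special cases.
2. Theorem 2 bounds the error of each ensemble from both sides by Gaussian errors, uniformly in $M$, $n$ and the prior. The signal strengths on the two sides agree in the limit of weak experts.
3. Theorem 3 shows that no $f$-divergence improves Theorem 1. It also determines the exact worst-case exponent in terms of the KL divergence, a likelihood-ratio bound and $M$.

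Appendix A reviews earlier work and the origins of our tools. Appendix B contains the proofs.

## 2 PRELIMINARIES

**Notation.** Logarithms are natural and $[M]=\{1,\dots,M\}$. For a nonnegative vector $\ell$, let $\|\ell\|_\alpha=(\sum_j\ell_j^\alpha)^{1/\alpha}$, including when $\alpha<1$. We write $\mathrm{TV}$ for total variation distance and $h(p,q)=\frac12\sum_x(\sqrt{p(x)}-\sqrt{q(x)})^2$. For convex $f$ with $f(1)=0$, the $f$-divergence is $D_f(p,q)=\sum_xq(x)f(p(x)/q(x))$.

**Power Divergences.** For $\alpha\ge\frac12$ and $r\ge0$, let

$$f_\alpha(r)=\frac{r^\alpha-1-\alpha(r-1)}{\alpha(\alpha-1)},\qquad f_1(r)=r\log r-r+1.$$

Thus $f_\alpha(1)=f_\alpha'(1)=0$ and $f_\alpha''(r)=r^{\alpha-2}$.

**Gaussian Votes.** Suppose that a matrix $\boldsymbol D$ satisfies $4D_{jk}=\|c_j-c_k\|^2$ for Euclidean points $c_1,\dots,c_M$. Let $\mathcal E_{\mathcal N}(\pi,\boldsymbol D)$ be the least probability of error in recovering $J\sim\pi$ from one observation with law $\mathcal N(c_J,I)$. It depends on the points only through $\boldsymbol D$.

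## 3 STRUCTURE LEARNING OVER MANY CANDIDATE GRAPHS

Let $\mathbf G_1,\dots,\mathbf G_M$ be the candidate graphs, with $M\ge2$ and prior $\pi$. Expert $i\in[n]$ casts a vote $X_i$ from a finite set of ballots. When $\mathbf G_j$ is true, this vote has law $T_{i,j}$, the $j$-th row of the expert's competence matrix. In Vo et al. (2026) the ballots are the candidates themselves. Everything below also applies to the $M$ states of a single sub-structure.

**Bayes voting** returns an index maximizing $\log\pi_j+\sum_i\log T_{i,j}(X_i)$. Let $\mathcal E(\pi)$ be its probability of error when the truth is drawn from $\pi$.

**Assumption 1 (Independence).** *The votes are mutually independent given the true graph.*

**Assumption 2 (Bounded Likelihood Ratios).** *For some $0<\tau<\infty$, we have $T_{i,j}(x)\le e^\tau T_{i,k}(x)$ for all $i,j,k,x$.*

Assumption 1 is in force throughout. Assumption 2 is used only where stated. It follows, with the same $\tau$, from the entrywise bound of Vo et al.

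### 3.1 RECOVERY VIA BAYES VOTING WITHOUT A UNION BOUND

Our measure of informativeness chooses the direction of a power divergence separately for each ballot.

**Definition 1 ($\alpha$-Informativeness).** *For $0\le u\le v$ with $v>0$, let $\Delta_\alpha(u,v)=\Delta_\alpha(v,u)=v f_\alpha(u/v)$, and let $\Delta_\alpha(0,0)=0$. Define*

$$\Lambda_\alpha(p,q)=\frac12\sum_x\Delta_\alpha\big(p(x),q(x)\big).$$

*The matrix $\boldsymbol\Lambda_\alpha$ has entries $\sum_i\Lambda_\alpha(T_{i,j},T_{i,k})$, and $\Lambda^*_\alpha$ is its smallest off-diagonal entry.*

For example,

$$\Lambda_{1/2}=2h,\qquad \Lambda_1=\mathrm{TV}-\frac12\sum_x\min(p,q)\Big|\log\frac pq\Big|,\qquad \Lambda_2=\frac14\sum_x\frac{(p-q)^2}{\max(p,q)}.$$

**Theorem 1 (Recovery Beyond the Union Bound).** *Let $0<\rho\le1$ and $s=1/(1+\rho)$. For every ensemble and every prior,*

$$\mathcal E(\pi)\le\frac{\|\pi\|_s-1}{\rho}\exp\Big(-\frac{\rho}{1+\rho}\Lambda_s^*\Big)\le\frac{M^\rho-1}{\rho}\exp\Big(-\frac{\rho}{1+\rho}\Lambda_s^*\Big).\tag{3}$$

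The proof is in Appendix B.2. The choice $\rho=1$ gives a union bound, and the gain comes from $\rho<1$. Suppose that $\log M<\Lambda_1^*\le4\log M$. Lemma 1 below gives $\Lambda_s\ge\Lambda_1$, so taking $\rho=\sqrt{\Lambda_1^*/\log M}-1$ yields

$$\mathcal E(\pi)\le\frac1\rho\exp\Big[-\big(\sqrt{\Lambda_1^*}-\sqrt{\log M}\big)^2\Big].\tag{4}$$

Hence the error vanishes as $M\to\infty$ whenever $\Lambda_1^*\ge(1+\eta)\log M$ for a fixed $\eta>0$.

The theorem can also be expressed through KL divergences. For $r=e^{-\tau}$ and $0\le\rho\le1$, put

$$\kappa_\rho(\tau)=\frac{\rho+r-(1+\rho)r^{1/(1+\rho)}}{\tau(1-r)}.$$

**Corollary 1 (KL Form).** *Under Assumption 2, suppose that $n\overline{\mathrm{KL}}_{j,k}\ge K$ for all $j\ne k$. Then for $0<\rho\le1$,*

$$\mathcal E(\pi)\le\rho^{-1}(M^\rho-1)\,e^{-\kappa_\rho(\tau)K}.$$

This exponent is linear in the average divergence, whereas that of (1) is quadratic.

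### 3.2 RECOVERY VIA BLOCKS OF CANDIDATES

When some pairs of graphs are much harder to separate than others, Theorem 1 can be applied to subsets. For $S\subseteq[M]$ with $|S|\ge2$, let $\varepsilon(S)$ be the infimum over $\rho$ of the last expression in (3), computed with the candidates in $S$ only. For $S=\{j,k\}$, replace it by $e^{-C_{jk}}$ if that is smaller.

**Corollary 2 (Block Form).** *Let $\mathcal F$ be a family of such sets that covers every pair of candidates. Put $e_j=\sum_{S\in\mathcal F:\,j\in S}\varepsilon(S)$.*

*(i) For every prior, $\mathcal E(\pi)\le\sum_j\pi_je_j$.*

*(ii) For a suitable choice of the bias terms $\log\pi_j$ and of randomized tie-breaking, Bayes voting errs with probability at most $e_j$ under $\mathbf G_j$, simultaneously for all $j$.*

If $\mathcal F$ consists of all pairs, then $e_1$ is at most both (1) and (2); see Appendix B.3. Larger blocks give the new gain.

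To improve on the union bound in general, one must average over the truth or adjust the rule. To see this, give each rival $k\ge2$ its own group of experts, whose rows are identical except for row $k$. Under $\mathbf G_1$ and a uniform prior, the events "$k$ beats $1$" are independent. The probability of their union is then at least half the minimum of $1$ and the sum of their probabilities.

## 4 COMPARING AN ENSEMBLE WITH A GAUSSIAN VOTE

Theorem 1 uses the smallest entry of $\boldsymbol\Lambda_\alpha$. The whole matrix says more, because its entries are squared Euclidean distances (Lemma 1). Let

$$\delta=\max_{i,j,k}\mathrm{TV}(T_{i,j},T_{i,k}),\qquad \omega_\alpha=\frac{f_\alpha(e^\tau)}{e^\tau f_\alpha(e^{-\tau})}.$$

**Theorem 2 (Gaussian Comparison).** *Let $\alpha>1$. For every ensemble and every prior,*

$$\mathcal E(\pi)\le\frac{\alpha}{\alpha-1}\,\mathcal E_{\mathcal N}(\pi,a\boldsymbol\Lambda_\alpha),\qquad a=\frac1{1+(\alpha-1)\delta}.$$

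*Under Assumption 2, we also have*

$$\mathcal E(\pi)\ge\frac{\alpha-1}{\alpha}\,\mathcal E_{\mathcal N}(\pi,b\boldsymbol\Lambda_\alpha),\qquad b=\frac{\omega_\alpha}{\max\{1-4\alpha\omega_\alpha\delta,\ 1/(4\alpha^2)\}}.$$

The proof is in Appendix B.4. Since $\omega_2=e^\tau$ and $\delta\le\tanh(\tau/2)$, the case $\alpha=2$ gives, as $\tau\to0$,

$$\tfrac12\,\mathcal E_{\mathcal N}\big(\pi,(1+O(\tau))\boldsymbol\Lambda_2\big)\le\mathcal E(\pi)\le2\,\mathcal E_{\mathcal N}\big(\pi,(1-O(\tau))\boldsymbol\Lambda_2\big),\tag{5}$$

with absolute implied constants. There is no additive remainder, so (5) remains informative for exponentially small errors. The prior is arbitrary and may encode acyclicity or sparsity.

## 5 RESULTS AND DISCUSSION

**Optimality.** Let $W(M,K,\tau)$ be the supremum of $\mathcal E(\pi)$ over all priors and all ensembles, of any size, that satisfy the hypotheses of Corollary 1.

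**Theorem 3 (Optimality).**

*(i) Fix $0<\rho\le1$ and an $f$-divergence. Suppose that, for some constant $C$, all ensembles with positive entries and uniform prior satisfy*

$$\mathcal E(\pi)\le CM^\rho\exp\Big(-\min_{j\ne k}\sum_iD_f(T_{i,j},T_{i,k})\Big).$$

*Then $\frac12[D_f(p,q)+D_f(q,p)]\le\frac\rho{1+\rho}\Lambda_{1/(1+\rho)}(p,q)$ for all positive $p,q$. In particular, the exponent above never exceeds the one in (3).*

*(ii) Fix $\tau$. If $K\to\infty$ and $(\log M)/K\to R\in(0,\infty)$, then*

$$-\frac1K\log W(M,K,\tau)\longrightarrow\max_{0\le\rho\le1}\big[\kappa_\rho(\tau)-\rho R\big].$$

*Put $R^*=1/\tau-1/(e^\tau-1)$. The limit is positive for $R<R^*$, while $W\to1$ for $R>R^*$.*

*(iii) Fix $\tau$ and constants $c,C>0$. Each of the following fails for some ensembles that satisfy Assumption 2 and have arbitrarily small $\delta$: the bound $\mathcal E(\pi)\le C\,\mathcal E_{\mathcal N}(\pi,a\boldsymbol\Lambda_1)$ for a fixed $a>1$, and the bound $\mathcal E(\pi)\ge c\,\mathcal E_{\mathcal N}(\pi,b\boldsymbol\Lambda_1)$ for a fixed $b<\omega_1$.*

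The proof is in Appendix B.5. Part (iii) shows that both scale factors of Theorem 2 are optimal in the limit $\alpha\downarrow1$, $\delta\to0$.

**A Worked Example.** Let each expert answer a yes/no question about the graph with accuracy $p$, and let at least $n_0$ questions separate each pair of graphs. Given only this information, each bound certifies recovery once $n_0$ times the entry below exceeds $(1+\eta)\log M$. The entries are evaluated from the formulas.

| Accuracy $p$ | 0.6 | 0.7 | 0.8 | 0.9 | 0.95 |
|---|---|---|---|---|---|
| Bound (1), at best | 0.004 | 0.040 | 0.134 | 0.291 | 0.391 |
| Chernoff sum (2) | 0.020 | 0.087 | 0.223 | 0.511 | **0.830** |
| Theorem 1 | **0.038** | **0.146** | **0.323** | **0.580** | 0.753 |

**Key Takeaways.** **(F1)** The Chernoff sum misses the worst-case threshold for every finite $\tau$. On the extremal ensembles of Appendix B.5 it is vacuous once $R>\tanh(\tau/4)/\tau$, yet every admissible ensemble succeeds up to the larger rate $R^*$. As $\tau\to0$, these two rates tend to $1/4$ and $1/2$.

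**(F2)** For weak experts, pairwise divergences determine the error in the sense of (5), however large the graph space is. At a fixed $\tau$ they do not: the gap $\omega_1$ between the two Gaussian comparisons is unavoidable.

## 6 LIMITATIONS AND CONCLUSION

We have found the best $f$-divergence for a guarantee of the form (3), the exact worst-case exponent of Bayes voting, and a Gaussian comparison that is uniform in the size of the graph space.

Like (1), our results assume known competences. For nearly perfect experts, or when each graph has few close rivals, the best blocks in Corollary 2 may be pairs, and we then gain nothing over (2). Theorem 3(ii) is sharp for the likelihood-ratio bound $\tau$; we do not claim sharpness for the more restrictive entrywise bound. Its extremal ensembles have on the order of $M\log M$ experts, so better bounds may exist if the ensemble size is also constrained.

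# Appendix

## A RELATED WORK

### A.1 ERROR BOUNDS FOR VOTING

For two alternatives, finite-sample bounds are given by Berend & Kontorovich (2015), Zhou & Li (2018) and Kontorovich & Avital (2024). For a fixed number of alternatives, the exponent is the least pairwise Chernoff information (Leang & Johnson, 1997). Gao et al. (2016), the closest earlier work, extend this to heterogeneous experts and subexponential $M$. Recent multi-class bounds also sum over pairs (Balsubramani, 2026; Cheng & Liu, 2026). Metric entropy methods handle large hypothesis spaces up to constant factors in the sample size (Birgé, 1983). Sharp thresholds are known for Gaussian models with nearly orthogonal signals (Niles-Weed & Zadik, 2020).

### A.2 INFORMATION-THEORETIC TOOLS

The parameter $\rho$ and the functional $\|\cdot\|_{1/(1+\rho)}$ come from Gallager (1965). His bound averages over random codes, whereas (3) holds for each fixed ensemble. The exponent in (4) has the classical form for orthogonal Gaussian signals, and the calculation in Appendix B.5 is of the kind made for Poisson channels by Wyner (1988). The link between posterior norms and Bayes error is developed by Arimoto (1977) and Sason & Verdú (2018). Revealing each observation with probability $t$ is familiar from Ashikhmin et al. (2004). Pointwise comparison of divergences, including the ratio $\omega_1$, appears in Sason & Verdú (2016).

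The replacement argument in Appendix B.4 is an order-$\alpha$ form of the "more capable" comparison of Körner & Marton (1977). Gaussian universality with an additive error in mutual information appears in Krzakala et al. (2016). Comparisons between two Gaussian models go back to Slepian (1962); see Aishwarya & Li (2025) for Rényi entropies. Step 3 of Appendix B.4 adapts the Shannon entropy bounds of Kolchinsky & Tracey (2017).

## B PROOFS

### B.1 AUXILIARY LEMMAS

Let $\phi_\alpha(r)=f_\alpha(r)/(\sqrt r-1)^2$, with $\phi_\alpha(1)=2$. Then

$$v f_\alpha(u/v)=\phi_\alpha(u/v)(\sqrt u-\sqrt v)^2.\tag{6}$$

In particular, $\omega_\alpha=\phi_\alpha(e^\tau)/\phi_\alpha(e^{-\tau})$.

**Lemma 1.** *Let $\alpha\ge\frac12$.*

*(i) The function $\phi_\alpha$ is positive and nondecreasing.*

*(ii) There is a map $z$ from $[0,\infty)$ to a Hilbert space with $\Delta_\alpha(u,v)=\|z(u)-z(v)\|^2$.*

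*(iii) The divergence $\Lambda_\alpha$ is nonincreasing in $\alpha$, and $\Lambda_\alpha\le\mathrm{TV}/\alpha$.*

*Proof.* (i) The function $g(y)=f_\alpha(y^2)$ has $g(1)=g'(1)=0$ and $g'''(y)=4(2\alpha-1)y^{2\alpha-3}\ge0$. Hence

$$\phi_\alpha(y^2)=\int_0^1(1-t)\,g''(1+t(y-1))\,dt$$

is nondecreasing in $y>0$. Also, $\phi_\alpha$ is continuous at $0$, where it equals $1/\alpha$.

(ii) For $\alpha=\frac12$, take $z(u)=\sqrt{2u}$. For $\alpha>\frac12$, we claim that

$$\Delta_\alpha(u,v)=\frac{2\alpha-1}{2\alpha^2}\int_0^\infty\big[\min(u/t,1)^\alpha-\min(v/t,1)^\alpha\big]^2dt.$$

By symmetry and homogeneity, take $u=r\le1=v$. The integral is

$$\int_r^1\big(1-(r/t)^\alpha\big)^2dt+\frac{(1-r^\alpha)^2}{2\alpha-1}.$$

It vanishes at $r=1$, and its derivative in $r$ is

$$-2\alpha r^{\alpha-1}\Big[\frac{r^{1-\alpha}-1}{\alpha-1}-\frac{r^{1-\alpha}-1}{2\alpha-1}\Big]=\frac{2\alpha^2}{2\alpha-1}f_\alpha'(r),$$

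read as a limit when $\alpha=1$. This proves the claim.

(iii) For $r\le1$, the expression $f_\alpha(r)=\int_r^1(t-r)t^{\alpha-2}dt$ is nonincreasing in $\alpha$. Convexity gives $f_\alpha(r)\le(1-r)/\alpha$. ∎

For a probability vector $\nu$ on $[M]$, define

$$V_i(\nu)=\sum_x\Big(\sum_j\nu_jT_{i,j}(x)^\alpha\Big)^{1/\alpha},\qquad \bar\Lambda_i(\nu)=\sum_{j,k}\nu_j\nu_k\Lambda_\alpha(T_{i,j},T_{i,k}).$$

**Lemma 2 (Value of One Vote).** *For $\alpha\ge\frac12$ with $\alpha\ne1$,*

$$\frac{V_i(\nu)-1}{\alpha-1}\ge\bar\Lambda_i(\nu).$$

*Under Assumption 2, the left side is also at most $\omega_\alpha\bar\Lambda_i(\nu)$.*

*Proof.* Fix a ballot $x$. Let $L=T_{i,J}(x)$ with $J\sim\nu$, and let $L'$ be an independent copy. We may assume that $m=(\mathbb EL^\alpha)^{1/\alpha}$ is positive. The function $F(v)=\mathbb E[vf_\alpha(L/v)]$ has derivative $(1-(m/v)^\alpha)/\alpha$. It is therefore minimized at $m$, where

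$$F(m)=\frac{m-\mathbb EL}{\alpha-1}.$$

By (6) and Lemma 1(i), $mf_\alpha(L/m)\ge\Delta_\alpha(L,m)$. Lemma 1(ii) now gives

$$F(m)\ge\mathbb E\|z(L)-z(m)\|^2\ge\mathbb E\|z(L)-\mathbb Ez(L)\|^2=\tfrac12\mathbb E\Delta_\alpha(L,L').$$

Under Assumption 2, take $v=(\mathbb E\sqrt L)^2$. Both $L/v$ and $L/L'$ lie in $[e^{-\tau},e^\tau]$, so

$$F(m)\le F(v)\le\tfrac12\phi_\alpha(e^\tau)\,\mathbb E(\sqrt L-\sqrt{L'})^2\le\tfrac12\omega_\alpha\,\mathbb E\Delta_\alpha(L,L').$$

Sum both estimates over $x$. ∎

**Vote Operators.** For a function $F$ on $[0,\infty)^M$, set

$$(P_iF)(\ell)=\sum_xF\big(\ell_1T_{i,1}(x),\dots,\ell_MT_{i,M}(x)\big).$$

These linear operators commute, preserve pointwise inequalities, and fix $\|\cdot\|_1$. If $F$ is concave and homogeneous of degree one, then it is superadditive, so $P_iF\le F$. Assumption 1 gives

$$\mathcal E(\pi)=P_1\cdots P_n\big(\|\cdot\|_1-\|\cdot\|_\infty\big)(\pi).\tag{7}$$

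For $N(\ell)=\|\ell\|_\alpha$ and $\ell\ne0$, we have

$$(P_iN)(\ell)=N(\ell)V_i(\nu),\qquad\text{where }\nu_j=\ell_j^\alpha/N(\ell)^\alpha.\tag{8}$$

### B.2 PROOF FOR THEOREM 1

Take $\alpha=s\in[\frac12,1)$, with $N$ and $\nu$ as in (8). Define

$$\Psi(\ell)=N(\ell)-\|\ell\|_1,\qquad Q_i(\ell)=(1-s)N(\ell)\bar\Lambda_i(\nu),\qquad \gamma=(1-s)\Lambda_s^*,$$

with $Q_i(0)=0$. Lemma 2 and (8) give

$$P_i\Psi-\Psi\le-Q_i.\tag{9}$$

**Step 1: $P_iQ_i\le Q_i$.** By Lemma 1(ii), there are Euclidean points $y_j$ with $\Lambda_s(T_{i,j},T_{i,k})=\frac12\|y_j-y_k\|^2$. Then $\bar\Lambda_i(\nu)=\min_y\sum_j\nu_j\|y_j-y\|^2$, so

$$Q_i(\ell)=(1-s)\min_y\sum_jN(\ell)^{1-s}\ell_j^s\,\|y_j-y\|^2.$$

Since $s<1$, the function $N$ is concave. Each $N^{1-s}\ell_j^s$ is a weighted geometric mean of nonnegative concave functions, and is therefore concave. Thus $Q_i$ is a minimum of concave functions. It is concave and homogeneous of degree one, which proves the step.

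**Step 2: $\sum_iQ_i\ge\gamma\Psi$.** Since $\ell_j=N\nu_j^{1+\rho}$ and $\rho\le1$,

$$\sum_iQ_i\ge\gamma N\Big(1-\sum_j\nu_j^2\Big)\ge\gamma N\Big(1-\sum_j\nu_j^{1+\rho}\Big)=\gamma\Psi.$$

**Step 3: reveal each vote with probability $t$.** For $t\in[0,1]$, let $A_t=\prod_i((1-t)\,\mathrm{Id}+tP_i)$. Let $A_t^{(i)}$ be the same product without its $i$-th factor. Step 1 implies $A_tQ_i\le A_t^{(i)}Q_i$. By (9) and Step 2, the function $u(t)=(A_t\Psi)(\pi)$ satisfies

$$u'(t)=\sum_iA_t^{(i)}(P_i\Psi-\Psi)(\pi)\le-\sum_iA_t^{(i)}Q_i(\pi)\le-\sum_iA_tQ_i(\pi)\le-\gamma u(t).$$

Consequently, $P_1\cdots P_n\Psi(\pi)\le e^{-\gamma}(\|\pi\|_s-1)$.

**Step 4: return to the error.** If $\|\ell\|_1=1$ and $m=\|\ell\|_\infty$, then $\sum_j\ell_j^s\ge m^{s-1}$. Hence $N\ge m^{-\rho}\ge1+\rho(1-m)$. By homogeneity,

$$\Psi\ge\rho(\|\cdot\|_1-\|\cdot\|_\infty).$$

Together with (7), this proves the first inequality in (3). The second follows from $\|\pi\|_s\le M^\rho$. ∎

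### B.3 PROOFS FOR COROLLARIES 1 AND 2

*Corollary 1.* Let $r=e^{-\tau}\le u/v<1$ and $t=\log(v/u)$. The function $\tanh(t/4)/t$ is decreasing, so (6) and Lemma 1(i) give

$$\frac{\Delta_s(u,v)}{(v-u)\log(v/u)}=\phi_s(e^{-t})\frac{\tanh(t/4)}t\ge\phi_s(r)\frac{\tanh(\tau/4)}\tau=\frac{\kappa_\rho(\tau)}{1-s}.$$

For each pair of candidates, the denominators on the left sum over ballots and experts to at least $2K$. Thus $(1-s)\Lambda_s^*\ge\kappa_\rho(\tau)K$, and Theorem 1 applies. ∎

*Corollary 2.* Every index shares a block with a fixed maximizer of $\ell$. Therefore

$$\|\ell\|_1-\|\ell\|_\infty\le\sum_{S\in\mathcal F}\big(\|\ell_S\|_1-\|\ell_S\|_\infty\big).$$

Insert this in (7). By Theorem 1 for the prior conditioned on $S$, block $S$ contributes at most $\pi(S)\varepsilon(S)$. For a pair, the Chernoff alternative follows from $\min(u,v)\le u^tv^{1-t}$ and $\pi_j^t\pi_k^{1-t}\le\pi_j+\pi_k$, for $t\in[0,1]$. This proves (i).

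For (ii), consider the finite zero-sum game in which one player chooses a rule, the other chooses $j$, and the loss is $\Pr(\text{error}\mid\mathbf G_j)-e_j$. By (i), its value is at most zero. At a saddle point, the randomized rule has nonpositive loss for every $j$. It is also a best response to the opponent's prior, so it is a Bayes voting rule for that prior. ∎

*Comparison with (1).* Under Assumption 2, bound $f_1$ by its chords on $[e^{-\tau},1]$ and $[1,e^\tau]$. This gives $\mathrm{KL}\le\tau\,\mathrm{TV}$. Since $\mathrm{TV}^2\le2h$, the Cauchy–Schwarz inequality yields

$$\sum_ih(T_{i,1},T_{i,j})\ge n\overline{\mathrm{KL}}_{1,j}^{\,2}/2\tau^2.$$

Taking $\rho=1$ shows that $\varepsilon(\{1,j\})$ is at most the $j$-th term of (1).

### B.4 PROOF FOR THEOREM 2

We may assume $\delta>0$, since otherwise all three problems are uninformative. Put $\theta=1-1/\alpha$ and $N=\|\cdot\|_\alpha$.

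**Step 1: reduction to one expert.** A probability vector $\ell$ with largest entry $m$ satisfies $m\le N(\ell)\le m^\theta\le1-\theta(1-m)$. By (7),

$$\theta\,\mathcal E(\pi)\le1-P_1\cdots P_nN(\pi)\le\mathcal E(\pi).\tag{10}$$

The same holds for Gaussian votes, with integrals in place of sums.

Fix an expert $i$ and a scale $\sigma>0$. By Lemma 1(ii), choose points with $\|c_j-c_k\|^2=4\sigma\Lambda_\alpha(T_{i,j},T_{i,k})$. Let $g_j$ be the density of $\mathcal N(c_j,I)$, and put

$$U_\sigma(\nu)=\int\Big(\sum_j\nu_jg_j^\alpha\Big)^{1/\alpha}.$$

It suffices to prove that, for every $i$ and $\nu$,

$$U_a(\nu)\le V_i(\nu)\le U_b(\nu),\tag{11}$$

where the second inequality may use Assumption 2. Indeed, the operators commute and preserve order, so (8) lets us replace the experts by Gaussian votes one at a time. The $n$ Gaussian votes together form one Gaussian vote with matrix $\sigma\boldsymbol\Lambda_\alpha$. Applying (10) to both models gives the theorem.

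**Step 2: two Gaussian estimates.** Translate the points so that $\sum_j\nu_jc_j=0$. Then

$$v:=\sum_j\nu_j\|c_j\|^2=2\sigma\bar\Lambda_i(\nu),\qquad \|c_j\|^2\le B:=4\sigma\delta/\alpha,$$

where the inequality uses Lemma 1(iii). For a standard Brownian motion $(Y_t)$, let

$$L_j(t)=e^{\langle c_j,Y_t\rangle-t\|c_j\|^2/2},\qquad Z_t=\sum_j\nu_jL_j(t)^\alpha,\qquad \beta=\frac{\alpha(\alpha-1)}2.$$

Then $U_\sigma=\mathbb EZ_1^{1/\alpha}$ and $\mathbb EZ_t=\sum_j\nu_je^{\beta t\|c_j\|^2}$.

Concavity of $Z^{1/\alpha}$ and convexity of the exponential give

$$U_\sigma-1\le\frac{\mathbb EZ_1-1}\alpha\le\frac{v\,(e^{\beta B}-1)}{\alpha B}.$$

Take $\sigma=a$ and $w=2(\alpha-1)\delta$. Then $\beta B=w/(1+w/2)\le\log(1+w)$, so $U_a-1\le(\alpha-1)\bar\Lambda_i$. Lemma 2 now gives the first inequality in (11).

For a lower estimate, Itô's formula gives

$$U_\sigma-1=\frac{\alpha-1}4\sum_{j,k}\nu_j\nu_k\|c_j-c_k\|^2\int_0^1\mathbb E\big[L_j(t)^\alpha L_k(t)^\alpha Z_t^{1/\alpha-2}\big]dt.$$

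The stochastic integral has mean zero because its integrand has norm at most $\sqrt B\,Z_t^{1/\alpha}$, which is square integrable. We have $\mathbb E\log L_j(t)\ge-tB/2$ and $\mathbb E\log Z_t\le\beta tB$. By Jensen's inequality, each expectation in the display is at least

$$\exp\big(-tB[\alpha+(2-1/\alpha)\beta]\big)\ge e^{-\alpha^2Bt}.$$

Using $\int_0^1e^{-ty}dt\ge1/(1+y)$, we obtain

$$U_\sigma-1\ge(\alpha-1)\bar\Lambda_i\,\frac{\sigma}{1+4\alpha\sigma\delta}.$$

If $4\alpha\omega_\alpha\delta<1$, Lemma 2 therefore gives $U_\sigma\ge V_i$ at $\sigma=\omega_\alpha/(1-4\alpha\omega_\alpha\delta)$.

**Step 3: the scale $\sigma=4\alpha^2\omega_\alpha$.** Write $p_j=T_{i,j}$ and discard ballots that have probability zero under every graph. Then

$$V_i=\sum_j\nu_j\,\mathbb E_{p_j}\Big[\Big(\sum_k\nu_k(p_k/p_j)^\alpha\Big)^{-\theta}\Big].$$

The functional $X\mapsto(\mathbb EX^{-\theta})^{-1/\theta}$ is superadditive on positive variables, by the reverse Minkowski inequality. Hence

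$$V_i\le\sum_j\nu_j\Big(\sum_k\nu_ke^{-\alpha H_{jk}}\Big)^{-\theta},\qquad H_{jk}=\frac1{\alpha-1}\log\sum_xp_j^\alpha p_k^{1-\alpha}.\tag{12}$$

On the Gaussian side, Hölder's inequality gives

$$\sum_j\nu_jg_j^{1+\theta/2}\le\Big(\sum_j\nu_jg_j^\alpha\Big)^{1/\alpha}\Big(\sum_k\nu_kg_k^{1/2}\Big)^\theta.$$

Divide by the last factor, integrate, and apply Jensen's inequality:

$$U_\sigma\ge\sum_j\nu_j\,\mathbb E_{g_j}\Big[\Big(\sum_k\nu_k\sqrt{g_k/g_j}\Big)^{-\theta}\Big]\ge\sum_j\nu_j\Big(\sum_k\nu_ke^{-\|c_j-c_k\|^2/8}\Big)^{-\theta}.\tag{13}$$

By $\log(1+y)\le y$, equation (6) and Lemma 1(i),

$$\alpha H_{jk}\le\alpha^2D_{f_\alpha}(p_j,p_k)\le2\alpha^2\omega_\alpha\Lambda_\alpha(p_j,p_k)=\|c_j-c_k\|^2/8.$$

Thus (12) and (13) give $V_i\le U_\sigma$. The number $b$ equals either this scale or the last scale of Step 2, so (11) holds. ∎

### B.5 PROOF FOR THEOREM 3

Fix $r>0$ with $r\ne1$. Take the uniform prior and $n$ identical experts with ballots in $[M]$ and

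$$T_{i,j}(x)=\frac{r^{\mathbf 1[x=j]}}{M-1+r}.$$

Put $\lambda=n/(M-1+r)$. Assumption 2 holds with $\tau=|\log r|$, and for $j\ne k$,

$$\sum_iD_f(T_{i,j},T_{i,k})=\lambda\,[f(r)+rf(1/r)].\tag{14}$$

Write $I(u,v)=vf_1(u/v)$.

**Lemma 3.** *Let $\lambda\to\infty$ and $(\log M)/\lambda\to R'\in(0,\infty)$.*

*(a) If $r<1$, then for every $u>0$, $\liminf\lambda^{-1}\log\mathcal E\ge-I(u,r)-(f_1(u)-R')_+$.*

*(b) If $r<1$ and $R'>f_1(r)$, then $\mathcal E\to1$.*

*(c) If $r>1$ and $R'<f_1(r)$, then $\mathcal E\to0$.*

*Proof.* The Bayes error is nonincreasing in the number of experts. Replace $n$ by a Poisson number with mean $n+n^{2/3}$ for (a) and (b), and with mean $n-n^{2/3}$ for (c). This number falls on the wrong side of $n$ with probability $e^{-\Omega(n^{1/3})}$. That is negligible even on the scale $e^{-O(\lambda)}$, because $n$ grows exponentially in $\lambda$.

The vote counts of the candidates are now independent Poisson variables. Their means are $(r+o(1))\lambda$ for the truth and $(1+o(1))\lambda$ for each rival. Bayes voting selects a smallest count if $r<1$ and a largest count if $r>1$. By Stirling's formula, a Poisson variable with mean $(v+o(1))\lambda$ takes a given integer value $(u+o(1))\lambda$ with probability $e^{-\lambda I(u,v)+o(\lambda)}$.

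(a) An error occurs if the true count is $\lfloor u\lambda\rfloor+1$ and some rival has count $\lfloor u\lambda\rfloor$. Use independence and $1-(1-p)^{M-1}\ge\frac12\min\{1,(M-1)p\}$.

(b) Choose $0<u<r$ with $f_1(u)<R'$. With probability tending to one, some rival has count $\lfloor u\lambda\rfloor$ and the true count is larger.

(c) Choose $1<u<r$ with $f_1(u)>R'$. The true count exceeds $u\lambda$ with probability tending to one. By the Poisson tail bound, some rival reaches $u\lambda$ with probability at most $Me^{-\lambda f_1(u)+o(\lambda)}\to0$. ∎

For $r<1$ and $s=1/(1+\rho)$, differentiation shows that

$$\min_{r\le u\le1}\big[I(u,r)+\rho f_1(u)\big]=\rho+r-(1+\rho)r^s=(1-s)f_s(r),\tag{15}$$

with the minimum attained at $u=r^s$.

**Part (i).** Fix $r<1$ and apply Lemma 3(a) with $u=r^s$ and $R'=f_1(u)$. The assumed bound, together with (14) and (15), forces

$$f(r)+rf(1/r)\le I(u,r)+\rho f_1(u)=(1-s)f_s(r).$$

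At each ballot, take $r=\min(p,q)/\max(p,q)$ and multiply by $\frac12\max(p,q)$. Ballots with $p=q$ contribute zero. Summing proves the stated inequality. The last assertion follows because a minimum over ordered pairs is at most the corresponding minimum of the symmetrized divergence.

**Part (ii).** Corollary 1, and $W\le1$ for $\rho=0$, show that the exponent is at least the stated maximum.

For the converse, take $r=e^{-\tau}$ and the least $n$ with $\lambda\tau(1-r)\ge K$. By (14), this ensemble is admissible. It has $\lambda\sim K/(\tau(1-r))$ and $R'=R\tau(1-r)$. By Lemma 3(a), its exponent on the scale $\lambda$ is at most

$$\min_{r\le u\le1}\ \max_{0\le\rho\le1}\big[I(u,r)+\rho(f_1(u)-R')\big].$$

The bracket is convex in $u$ and linear in $\rho$, so the minimum and maximum may be exchanged. By (15), the value is $\tau(1-r)\max_\rho[\kappa_\rho(\tau)-\rho R]$, as required.

Finally, $\kappa_0=0$, and the derivative of $\kappa_\rho$ at $\rho=0$ is $f_1(r)/(\tau(1-r))=R^*$. This gives positivity for $R<R^*$. Lemma 3(b) gives $W\to1$ for $R>R^*$.

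**Part (iii).** A Gaussian problem with all off-diagonal entries equal to $D$ is realized by orthogonal means of length $\sqrt{2D}$. The maximum of $M-1$ independent standard normal variables is $(1+o(1))\sqrt{2\log M}$ in probability. Under the uniform prior, the Gaussian error thus tends to $0$ if $\lim D/\log M>1$, and to $1$ if $\lim D/\log M<1$.

For $r=e^{-\tau}$, the off-diagonal entries of $\boldsymbol\Lambda_1$ equal $\lambda f_1(r)$. Given $a>1$, choose $f_1(r)<R'<af_1(r)$. Then $\mathcal E\to1$ by Lemma 3(b), while $\mathcal E_{\mathcal N}(\pi,a\boldsymbol\Lambda_1)\to0$.

For $r=e^\tau$, these entries equal $\lambda f_1(r)/\omega_1$. Given $b<\omega_1$, choose $bf_1(r)/\omega_1<R'<f_1(r)$. Then $\mathcal E\to0$ by Lemma 3(c), while $\mathcal E_{\mathcal N}(\pi,b\boldsymbol\Lambda_1)\to1$.

In both cases $\delta=|r-1|/(M-1+r)\to0$. ∎
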